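# An Approximate Parikh Theorem for Pushdown Vector Addition Systems, with the Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pushdown vector addition system has a stack and $d$ non-negative counters. For $d=0$ its Parikh image is semilinear, but this fails as soon as $d=1$. We determine by how much it can fail. Let $h=\lfloor (2d+1)/3\rfloor$. We prove that the Parikh image is covered by finitely many polyhedral lattice sets, and contains every point $x$ of these sets at distance at least $C(1+\|x\|)^{h/(h+1)}$ from their relative boundary. The same holds for the reachability relation. The use of the stack is unrestricted, and for Parikh images the exponent is optimal in every dimension. As a consequence, a function weakly computed with $d\ge 1$ counters and a stack is either $O(n)$ or $\Omega(n^{1+1/h})$. The sets and the constant $C$ depend on the system, and our proof does not compute them.

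## 1 Introduction

A vector addition system (VAS) has finitely many counters, which can be incremented and decremented but must stay non-negative. Adding a stack yields pushdown VAS, a model of recursive programs with counters. We work with the equivalent *grammar VAS* (GVAS), where a context-free grammar generates the allowed sequences of updates [11].

Without counters, Parikh's theorem [13] describes these systems exactly by semilinear sets. With counters, much of the theory consists in finding semilinear structure inside sets that are not semilinear. Leroux [10] did this for VAS. Guttenberg [4] extended the approach to VAS with nested zero tests, which correspond to grammars of finite index [1], and presented it as a step towards pushdown VAS. Guttenberg, Czerwiński and Lasota [5] then covered the reachability relations of these systems by linear sets in which every line with an interior direction eventually consists of reachable points. Their bounds on "eventually" are fast-growing functions.

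For unrestricted grammars, Leroux, Praveen, Schnoebelen and Sutre [11] showed that reachability sets are finite unions of translated monoids, and that no unbounded sublinear function is weakly computable. The recent decidability proof for reachability, by Guttenberg, Keskin and Meyer [6], contains an iteration theorem for interior directions. None of these statements determines how thick the layer of missing points along the boundary can be.

In this paper we determine this thickness for all pushdown VAS. Put
$$h(d)=\lfloor (2d+1)/3\rfloor .$$
With $d$ counters, the layer has thickness $O(\|x\|^{h(d)/(h(d)+1)})$ near a point $x$. The exponent does not depend on the grammar, although GVAS can compute functions that are not primitive recursive [11]. For Parikh images the exponent is attained in every dimension. It also gives the slowest possible superlinear growth of one letter count in terms of another.

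| counters $d$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| optimal exponent | $0$ | $1/2$ | $1/2$ | $2/3$ | $3/4$ | $3/4$ | $4/5$ | $5/6$ |
| slowest superlinear growth | none | $n^2$ | $n^2$ | $n^{3/2}$ | $n^{4/3}$ | $n^{4/3}$ | $n^{5/4}$ | $n^{6/5}$ |

The upper bound rests on two technical contributions.

**Rigid positions.** An unrestricted grammar has no bounded nesting depth on which to induct. We induct on the number of counters instead. If a counter can be pumped along one side of a branch of the derivation tree, then the subtrees on that side may ignore it, provided that we keep enough tokens in reserve. If no counter can be pumped, then the roots of these subtrees are *rigid*. A well-quasi-order on positions in runs shows that rigid subtrees come in finitely many types, so we can cut them out and treat all types simultaneously.

**Leaks and streams.** This induction alone would give the exponent $d/(d+1)$. To obtain the exact value, we show that two consecutive levels which pump only one counter each cost no more than a single level. If pumping inside the inner subtrees changed the inner counter, then tokens could *leak* to the outer level, which would then pump two counters. Otherwise the inner subtrees can be collected in a few places, where they share one reserve.

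Let us explain where the exponents come from. Suppose that we want to realize a vector of size $N$ at distance $D$ from the boundary. We can afford a reserve of about $D$ tokens. We therefore cut the vector into about $N/D$ pieces of size about $D$ and execute them one after another. Each piece is $N/D$ times closer to the boundary. This can be repeated $k$ times as long as $D\ge (N/D)^k$, that is, $D\ge N^{k/(k+1)}$. Our theorem says that $h(d)$ rounds of cutting always suffice and are sometimes necessary.

Several ingredients come from earlier work. Pumping up a reserve goes back to Mayr and Kosaraju [12, 8]. The embedding of runs is that of [11], which extends Jančar's [7]. Intraproductions and the graph of bounded counters are due to Leroux [10]. From [4] we take the use of minimal subruns as edges of that graph, and the idea of stating the induction hypothesis for arbitrary subsets of runs. Subtrees inherit unbounded counters in [6] as well, and material is moved between similar subtrees in the work of Bizière, Leroux and Sutre on branching VAS [2]. A gap between linear and quadratic termination time for VAS with states was shown in [3].

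**Structure of the paper.** Section 2 fixes notation. Section 3 defines GVAS and states the main theorem. Section 4 proves the lower bound. Section 5 decomposes runs and collects the geometric tools. Section 6 proves the upper bound. Two routine geometric proofs are in the appendix.

## 2 Preliminaries

We write $\|x\|$ for the maximum norm. A subset of $\mathbb Z^n$ is *semilinear* if it is a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_k$. Semilinear sets are closed under Boolean operations. We use Dickson's lemma and Kruskal's theorem [9]: finite ordered trees with labels in a well-quasi-order (wqo) are well-quasi-ordered by homeomorphic embedding. Every subset of a wqo has a finite *basis*, that is, a finite subset such that every element lies above a member of it.

A *form* is a linear map $\mathbb Q^n\to\mathbb Q$. A *frame* is a pair $(\Lambda,F)$ of a subgroup $\Lambda\subseteq\mathbb Z^n$ and a finite set $F$ of forms.

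**Definition 1.** A *cell* is a set $\{x\in b+\Lambda\mid \ell(x-b)\ge 0\text{ for all }\ell\in F\}$, where $b\in\mathbb Z^n$ and $(\Lambda,F)$ is a frame in which some $z\in\Lambda$ satisfies $\ell(z)>0$ for all $\ell\in F$. Let $0\le\beta<1$. A set $X\subseteq\mathbb Z^n$ is *semilinear up to exponent $\beta$* if there are a constant $C$ and finitely many cells covering $X$ such that, for each of these cells, $X$ contains all $x\in b+\Lambda$ with
$$\ell(x-b)\ge C(1+\|x\|)^\beta\quad\text{for all }\ell\in F.$$

The definition has two concrete consequences, proved in Appendix A.

**Lemma 2.** *Let $X$ be semilinear up to exponent $\beta$.*

1. *There is a semilinear set $S\supseteq X$ such that, among the points of $S$ of norm at most $N$, only a fraction $O(N^{\beta-1})$ lies outside $X$.*
2. *Suppose that $X\subseteq\mathbb N^2$ and $\beta>0$. Let $f_X(n)=\sup\{y\mid (x,y)\in X,\ x\le n\}\in\mathbb N\cup\{\infty\}$. Then $f_X(n)=O(n)$ or $f_X(n)=\Omega(n^{1/\beta})$.*

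A *valuation* $\tau$ assigns an integer to each letter of a finite alphabet, and extends additively to words. The *dip* of a word $u$ is
$$\min(0,\tau(u))-\min\{\tau(u')\mid u'\text{ is a prefix of }u\}.$$
It measures how far a counter falls below the smaller of its initial and final values.

**Lemma 3.** *Fix a valuation $\tau$.*

1. *Inserting $r$ letters into a word changes its dip by $O(r)$.*
2. *If $M\le r$ words have length $O(r)$ and their values differ pairwise by $O(1)$, then their concatenation has dip $O(r)$.*
3. *Let $u_1,\dots,u_k$ have dip at most $r$. If for some $j$ we have $\tau(u_i)\ge0$ for $i<j$ and $\tau(u_i)\le 0$ for $i>j$, then $u_1\cdots u_k$ has dip at most $r$.*

*Proof.* For 1, each insertion changes the final value and the minimum by $O(1)$. For 2, if some word has a non-negative value, then all values are at least $-O(1)$, so every prefix has value at least $-O(r)$. Otherwise every suffix has value at most $O(r)$. For 3, every prefix $u_1\cdots u_i$ has value at least $\min(0,\tau(u_1\cdots u_k))$. ∎

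## 3 Grammar Vector Addition Systems and Their Sections

A *GVAS* of dimension $d$ has finitely many nonterminals and finitely many rules, of the forms $A\to BC$ and $A\to(u,v)$ with $u,v\in\mathbb N^d$. The second kind of rule consumes $u$ and produces $v$; its *effect* is $v-u$. Rules have names, so different rules may have the same content. Every context-free grammar over counter updates can be put into this form, using $(0,0)$ for the empty word.

A *label* is a triple $(a,A,b)$ with $a,b\in\mathbb N^d$. Labels with the same nonterminal are compared componentwise. A *run* is a finite binary tree in which each node carries a label and a rule, as follows.

- A leaf with rule $A\to(u,v)$ has a label $(u+x,A,v+x)$ with $x\in\mathbb N^d$.
- An inner node with rule $A\to BC$ has a label $(a,A,b)$, and its children have labels $(a,B,m)$ and $(m,C,b)$ for some $m$.

The *Parikh vector* $\psi(\rho)$ counts the uses of each rule in the run $\rho$. The *word* of $\rho$ lists its leaf rules from left to right. Runs are monotone: adding the same $x\in\mathbb N^d$ to all counter vectors gives a run again.

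**Definition 4.** A *$d$-section* is a set
$$\{\Phi(\psi(\rho))\mid \rho\text{ is a run with root label }(0,A,0),\ \psi(\rho)\in S\},$$
given by a GVAS of dimension $d$, a nonterminal $A$, a semilinear set $S$ and an integer linear map $\Phi$.

The Parikh image of the language of a pushdown VAS with $d$ counters is a $d$-section. So is its reachability relation: generate the source by incrementing loops, remove the target by decrementing loops, and let $\Phi$ count these loops. Additional counters ranging over $\mathbb Z$ do not increase $d$, because their values are linear in $\psi(\rho)$.

**Theorem 5.** *Let $d\in\mathbb N$ and $h=h(d)=\lfloor(2d+1)/3\rfloor$.*

1. *Every $d$-section is semilinear up to exponent $h/(h+1)$.*
2. *For $d\ge 1$ there is a $d$-section $W\subseteq\mathbb N^2$, which is a Parikh image over two letters, that is not semilinear up to any smaller exponent. It satisfies $f_W(n)=\Theta(n^{1+1/h})$.*

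Together with Lemma 2 this gives the following.

**Corollary 6.** *Let $d\geq1$ and $h=h(d)$. Every $d$-section fills all but a fraction $O(N^{-1/(h+1)})$ of the points of norm at most $N$ in some semilinear superset. For every $d$-section $X\subseteq\mathbb N^2$, the function $f_X$ is $O(n)$ or $\Omega(n^{1+1/h})$.*

A function weakly computed by a GVAS of dimension $d$, in the sense of [11], equals $f_X$ for the section $X$ of its input–output pairs. The corollary therefore applies to it. Note that the optimality in Theorem 5 concerns Parikh images. To obtain $W$ from a reachability relation we would store the two letter counts in two more counters.

## 4 Two Levels of Batches with Three Counters

We prove Theorem 5(2). The grammar emits letters $\mathtt c$ (cost) and $\mathtt g$ (gain). A procedure of level $j$ pays for a capacity $m$ and then calls level $j-1$ repeatedly. Each call can gain at most $m$.

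Fix $h\ge1$. We use counters $u_j$ for $1\le j\le h$, and counters $v_j$ for the even $j$ in this range. These are $\lfloor 3h/2\rfloor$ counters, which is at most $d$ when $h=h(d)$. Write $u^+$ and $u^-$ for an increment and a decrement of $u$. Define words $\alpha_h=\mathtt g$ and $\bar\alpha_h=\varepsilon$, and for $1\le j\le h$ put
$$\alpha_{j-1}=u_j^-\,\alpha_j,\quad \bar\alpha_{j-1}=u_j^+\quad(j\text{ odd}),\qquad\qquad \alpha_{j-1}=u_j^-\,v_j^+\quad(j\text{ even}).$$
The rules are, for $1\le j\le h$,
$$\begin{aligned}
B_0&\to \alpha_0\,B_0\,\bar\alpha_0\mid\mathtt c,\\
B_j&\to \mathtt c\,u_j^+\,B_j\,u_j^-\mid L_j,\\
L_j&\to B_{j-1}\,L_j\mid\varepsilon,\\
L_j&\to v_j^-\,u_j^+\,\alpha_j\,L_j\,\bar\alpha_j\qquad\text{(only for even $j$).}
\end{aligned}$$
The *cost* of a call of $B_j$ is its number of letters $\mathtt c$. Its *gain* is the number of times it executes $\alpha_j$.

**Lemma 7.** *Consider only the counters with index at most $j$, and start them at zero. Every call of $B_j$ returns them to zero, and a call with gain $n\ge1$ costs at least $n^{j/(j+1)}$. Conversely, for every $n$ some call has gain $n$ and cost $O((1+n)^{j/(j+1)})$.*

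*Proof.* We use induction on $j$. A call of $B_0$ has cost 1 and arbitrary gain. Let $j\ge1$. A call of $B_j$ raises $u_j$ to some value $m$ at cost $m$, executes $L_j$, and lowers $u_j$ by $m$. Let $n_1,\dots,n_k$ be the gains of its calls of $B_{j-1}$. We claim that $n_i\le m$ and $n=\sum_i n_i$.

Let $j$ be odd. Since $j-1$ is even, the $i$-th call executes $\alpha_{j-1}$ and $\bar\alpha_{j-1}$ exactly $n_i$ times each, and all the former precede all the latter. So $u_j$ falls to $m-n_i$ and returns to $m$. Each $\alpha_{j-1}$ contains one $\alpha_j$, which proves the claim.

Let $j$ be even. Then $u_j+v_j=m$ is invariant during $L_j$. The $i$-th call lowers $u_j$ by $n_i$ and never raises it, so $n_i\le m$. The final $m$ decrements force $v_j=0$ at the end. Hence the last rule is used exactly $\sum_in_i$ times, which proves the claim.

In both cases the counters with index $j$ end at zero. By induction, the cost is at least
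$$m+\sum_{n_i\ge 1} n_i^{(j-1)/j}\ \ge\ m+n\,m^{-1/j}\ \ge\ n^{j/(j+1)}.$$
For the converse, the case $n=0$ is trivial. Otherwise take $m=\lceil n^{j/(j+1)}\rceil$ and make $\lceil n/m\rceil$ calls of gain at most $m$. For even $j$, empty $v_j$ after each call. The cost is $m+\lceil n/m\rceil\cdot O(m^{(j-1)/j})=O(n^{j/(j+1)})$. ∎

*Proof of Theorem 5(2).* Let $\beta=h/(h+1)$, and let $W$ be the set of pairs (cost, gain) of calls of $B_h$. The cost can always be increased by buying more capacity. So for some constant $K$,
$$\{(x,y)\in\mathbb N^2\mid x\ge K(1+y)^\beta\}\ \subseteq\ W\ \subseteq\ \{(x,y)\in\mathbb N^2\mid x\ge y^\beta\}.$$
This gives $f_W(n)=\Theta(n^{1/\beta})$.

Let $S\supseteq W$ be semilinear. A linear subset of $\mathbb N^2$ meets $W$ if one of its periods has a positive first coordinate. Hence the semilinear set $\mathbb N^2\setminus S$ lies in a strip $x\le x_0$. Thus $S\setminus W$ contains all points with $x_0<x<y^\beta$, and $\Omega(N^{1+\beta})$ of these have norm at most $N$. By Lemma 2(1), $W$ is not semilinear up to any exponent below $\beta$. ∎

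## 5 A Well-Quasi-Order on Positions in Runs

### 5.1 Contexts and Embeddings

A *context* is a run in which one leaf is left open: it has a label but no rule. The path from the root to this leaf is the *spine*. A child of a spine node that is not on the spine is a left or right *side node*, and its subtree is a *side run*. The leaves to the left and to the right of the spine form the *left word* and the *right word*. We write $\lambda\to\lambda'$ for a context with root label $\lambda$ and open label $\lambda'$.

For $x=(x^L,x^R)\in\mathbb N^{2d}$ put $(a,A,b)+x=(a+x^L,A,b+x^R)$. Contexts can be concatenated. They are monotone in all $2d$ coordinates: a context $\lambda\to\lambda'$ yields a context $\lambda+x\to\lambda'+x$ with the same rules.

An *embedding* $f\colon\rho\to\rho'$ maps the nodes of one run to the nodes of another such that, for every node $\kappa$:

- $f(\kappa)$ has the same rule as $\kappa$;
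- the labels of $f(\kappa)$ and of its children are at least those of $\kappa$ and of its children;
- the left and right subtrees of $\kappa$ are mapped into the left and right subtrees of $f(\kappa)$, respectively.

By Dickson's lemma and Kruskal's theorem, embeddability is a wqo on runs.

An embedding induces a second map $\hat f$. It sends the root to the root, and the left (right) child of $\kappa$ to the left (right) child of $f(\kappa)$. We have $\widehat{f'\circ f}=\hat f'\circ\hat f$. If $\kappa$ has label $c$, then the part of $\rho'$ between $\hat f(\kappa)$ and $f(\kappa)$ is a context $c+x\to c+y$ with $x,y\in\mathbb N^{2d}$. We call it the *$\kappa$-context* of $f$.

**Definition 8.** A *family* $(\sigma,\mathcal S)$ consists of a set $\mathcal S$ of runs with a common root label and a run $\sigma\in\mathcal S$ that embeds into all of them. The *excess* of a run $\rho$ is $\operatorname{exc}(\rho)=\psi(\rho)-\psi(\sigma)$. A vector is *feasible* if it is the excess of a run with the root label of $\sigma$. That run need not belong to $\mathcal S$.

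### 5.2 Cutting at Rigid Positions

Fix a family $(\sigma,\mathcal S)$. A *position* is a pair $(\rho,\kappa)$ of a run $\rho\in\mathcal S$ and a node $\kappa$ other than its root. Put $(\rho,\kappa)\sqsubseteq(\rho',\kappa')$ if $\kappa'=\hat f(\kappa)$ for some embedding $f\colon\rho\to\rho'$. This is a wqo: mark the parent of $\kappa$ with the side of $\kappa$, and apply Kruskal's theorem.

A position is *rigid* if all positions above it carry the same label as it does. Positions above a rigid one are rigid. Choose a basis $(\rho_1,\kappa_1),\dots,(\rho_m,\kappa_m)$ of the rigid positions. Let $\rho_0=\sigma$ and let $\kappa_0$ be its root. For $0\le i\le m$, let $\sigma_i$ be the subtree of $\rho_i$ at $\kappa_i$, and let $(a_i,A_i,b_i)$ be its root label.

A *block of type $i$* in $\rho\in\mathcal S$ is an embedding $f\colon\rho_i\to\rho$. Its *top* is the node $\hat f(\kappa_i)$, whose label is exactly $(a_i,A_i,b_i)$. The subtree at the top consists of a copy of $\sigma_i$ with a context inserted above each node. The rigid side nodes of these contexts are the *holes* of the block.

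A *decomposition* of $\rho$ chooses a block of type 0 and then, recursively, for each hole a block of some type $j\ge1$ with that hole as its top. Such a block always exists. Holes lie strictly below tops, so every partial decomposition can be completed. We discard the types that occur in no decomposition of any run of $\mathcal S$.

Let $G'$ be the given GVAS with a new rule $\epsilon_j\colon A_j\to(a_j,b_j)$ for each type $j\ge1$. In the contexts of a decomposition, we replace the subtree at each hole by a leaf $\epsilon_j$, where $j$ is the type chosen for the hole. They become contexts of $G'$.

A *gap* is a pair $g=(i,\kappa)$ of a type $i$ and a node $\kappa$ of $\sigma_i$. Let $c_g$ be the label of $\kappa$. Let $\Gamma_g$ be the set of $\kappa$-contexts of all blocks of type $i$ in all decompositions of all runs of $\mathcal S$. The *triple* of a context $c_g+x\to c_g+y$ with Parikh vector $w$ is $(x,y,w)$.

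Within one block, the offsets $x_\kappa,y_\kappa$ of the contexts satisfy the following homogeneous *gluing equations*:

- $x_{\kappa_i}=0$;
- $y_\kappa^L=y_\kappa^R$ if $\kappa$ is a leaf;
- $y^L_\kappa=x^L_{\kappa'}$, $\;x^R_{\kappa'}=x^L_{\kappa''}$ and $x^R_{\kappa''}=y^R_\kappa$ if $\kappa$ has children $\kappa',\kappa''$.

Conversely, any contexts whose non-negative offsets satisfy these equations can be inserted into $\sigma_i$. The result is a run of $G'$ with root label $(a_i,A_i,b_i)$.

### 5.3 The Graph of a Gap

Fix a gap $g$ and write $c=c_g$. An *intraproduction* is a vector $p\in\mathbb N^{2d}$ for which there is a context $c+x\to c+p\to c+y$ of $G'$ whose triple is a sum of triples of members of $\Gamma_g$. The context itself is arbitrary. By monotonicity, intraproductions are closed under addition. Hence one of them has a support $J$ that contains the supports of all others. Let $J^L$ and $J^R$ be the sets of counters in the left and right halves of $J$.

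**Lemma 9.**

1. *If $(x,y,w)$ is the triple of a member of $\Gamma_g$, then $x$ and $y$ are supported in $J$.*
2. *If labels $\lambda\le\lambda'$ occur on spines of members of $\Gamma_g$, then $\lambda'-\lambda$ is supported in $J$.*
3. *If $J^L=\emptyset$, then every left side run in $\Gamma_g$ is a single leaf $\epsilon_j$. The same holds on the right.*

*Proof.* For 1, both $x$ and $y$ are intraproductions.

For 2 we use Leroux's argument [10]. Take members $c+x\to\lambda\to c+y$ and $c+x'\to\lambda'\to c+y'$ of $\Gamma_g$, and let $s=\lambda'-\lambda$. Then
$$c+x+x'\ \to\ \lambda+s+x\ \to\ c+y+s+x\ \to\ \lambda'+y\ \to\ c+y+y'$$
uses each of the four halves exactly once. So $x+y+s$ is an intraproduction.

For 3, suppose that a left side node $\nu$ in a context of $\Gamma_g$ is not rigid. Let $\rho$ be the decomposed run, and let $f_0,\dots,f_k$ be the chain of blocks from the root down to the block containing this context. There is an embedding $f\colon\rho\to\rho'$ with $\rho'\in\mathcal S$ such that $\hat f(\nu)$ has a strictly larger label than $\nu$.

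The map $\hat f$ sends the side nodes of each context of $f_l$ to side nodes of the corresponding context of $f\circ f_l$, on the same side. It also preserves rigidity. Hence $f\circ f_0,\dots,f\circ f_k$ is a partial decomposition of $\rho'$. After completing it, $\hat f(\nu)$ is a left side node in a member of $\Gamma_g$.

Let $(a,A,b)$ and $(m,C,b)$ be the labels of the parent and the sibling of $\nu$. The corresponding labels at $\hat f(\nu)$ satisfy $(a',A,b')\ge(a,A,b)$ and $(m',C,b')\ge(m,C,b)$, and $(a',m')\ne(a,m)$. All four are spine labels, so $J^L\neq\emptyset$ by 2. The right side is symmetric. ∎

The *state* of a label is obtained by deleting the coordinates in $J$. By Lemma 9(2) and Dickson's lemma, only finitely many states occur on spines in $\Gamma_g$. Likewise we *reduce* a left side run by deleting the counters in $J^L$, and a right side run by deleting those in $J^R$. The result is a run of $G'$ without these counters.

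A *step* consists of an inner spine node and its side run. Its *class* records the rule, the side, and the states of the node and of its child on the spine. Within a class, all reduced side runs have the same root label.

For each class, choose a basis of the reduced side runs that occur in $\Gamma_g$. Every basis element $\sigma_e$ gives an *edge* $e$ between the two states of its class. Assign each occurring reduced side run to an edge of its class with $\sigma_e$ below it, assigning $\sigma_e$ to $e$. This yields a family $(\sigma_e,\mathcal S_e)$ for each edge. By Lemma 9(1), the resulting finite graph is a union of closed walks through the state of $c$.

A *walk* of the gap is a closed walk from the state of $c$, in which each traversal of an edge $e$ carries a reduced run with the root label of $\sigma_e$. Unless stated otherwise, it carries $\sigma_e$. Every member of $\Gamma_g$ gives a walk, and every walk determines a derivation tree with an open leaf.

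The *vector* of a walk is $(n,q)$, where $n_e$ counts the traversals of $e$ and $q_e$ is the total excess over $\sigma_e$ of the runs they carry. The Parikh vector $w(n,q)$ of the walk is linear in $(n,q)$, and so is
$$\Delta(n,q)=(\text{effect of the left word},\ -\text{effect of the right word}).$$
The *dip* of a walk is the largest dip of a counter of $J^L$ on its left word or of a counter of $J^R$ on its right word. It is 0 if $J$ is empty. Let $K\geq 1$ bound all entries of the rules of $G'$.

**Lemma 10.**

1. *If $n$ is a circulation with all $n_e\ge1$, and every $q_e$ is feasible for $(\sigma_e,\mathcal S_e)$, then $(n,q)$ is the vector of a walk.*
2. *Let a walk have vector $(n,q)$ and dip at most $r-K$. Let $x,y$ be supported in $J$ and at least $r$ on $J$, with $y-x=\Delta(n,q)$. Then the walk gives a context $c+x\to c+y$.*

*Proof.* For 1, take an Euler circuit and put the whole excess $q_e$ on one traversal of $e$. For 2, the counters outside $J$ are correct by the definition of a walk, and the counters in $J$ never fall below $K$ between two leaves. ∎

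### 5.4 Geometric Preliminaries

A frame $(\Lambda,F)$ is a *frame of* a set $Y$ if $Y\subseteq\Lambda$, and every form in $F$ is non-negative on $Y$ and positive somewhere on $Y$. Some sum of elements of $Y$ then makes all forms positive.

**Definition 11.** For reals $1\le D\le N$, an *$(N,D)$-point* of a frame is a vector $z\in\Lambda$ with $\|z\|\le N$ and $\ell(z)\ge D$ for all $\ell\in F$. A statement about $(N,D)$-points *holds at level $k$* if there is a constant $C$ such that it holds whenever
$$D\ge C\,(N/D)^k .$$

A statement that holds at level $k$ holds at all higher levels. Multiplying $N$ and $D$ by constants only affects $C$. At any level we may assume that $D$ is large.

**Lemma 12 (Splitting).** *Fix a frame, a number $0<\delta\le1$ and a statement that holds at level $k$. Then the following holds at level $k+1$. The number $M=\lceil N/(\delta D)\rceil$ is at most $\delta D$, and $z=z_1+\dots+z_M$, where each $z_j$ is a $(2N/M,\,D/(2M))$-point satisfying the statement. Moreover $\|z_j\|\le2\delta D$ and $\|z_j-z/M\|=O(1)$, with a constant that depends only on the frame.*

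*Proof.* Put $\theta=N/D$, so that $M\le2\theta/\delta$. If $D\ge C\theta^{k+1}$, then
$$D/(2M)\ge(\delta C/4)\,\theta^k .$$
For large $C$ this gives $M\le\delta D$. Choose $s_j\in\Lambda$ within distance $O(1)$ of $jz/M$, with $s_0=0$ and $s_M=z$, and put $z_j=s_j-s_{j-1}$. For large $C$, the rounding changes the norm and the forms by at most $D/(2M)$. So $z_j$ is a point as claimed. The ratio of its two parameters is $4\theta$, so by the displayed inequality the statement applies to it when $C$ is large. ∎

The next lemma is Fourier–Motzkin elimination with rounding. Its proof is in Appendix A.

**Lemma 13 (Lifting).** *Let $(\Lambda,F)$ be a frame of $Z$ and let $\varphi$ be an integer linear map. There are a frame of $\varphi(Z)$ and a constant $K'\geq 1$ such that, for $D\ge1$, each of its $(N,K'D)$-points is the image of a $(K'N,D)$-point of $(\Lambda,F)$.*

## 6 Sections Are Semilinear up to the Optimal Exponent

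### 6.1 Proof Outline for Theorem 5(1)

**Definition 14.** A family $(\sigma,\mathcal S)$ with root label $(a,A,b)$ *leaks* if there are $v\in\mathbb N^d\setminus\{0\}$ and runs $\eta^+,\eta^-$ with root labels $(a,A,b+v)$ and $(a+v,A,b)$, such that $\operatorname{exc}(\eta^+)+\operatorname{exc}(\eta^-)$ is a sum of excesses of members of $\mathcal S$. Otherwise the family is *tight*.

Given a valuation $\tau$ of the leaf rules, an *$r$-stream* for a vector $z$ is a sequence of at most $r$ runs with root label $(a,A,b)$, whose excesses sum to $z$ and whose concatenated words have dip at most $r$.

The valuation stands for one additional counter that has been deleted from the system. We prove the following two statements together.

**Theorem 15.** *For every family $(\sigma,\mathcal S)$ of a GVAS of dimension $d$, the set $\operatorname{exc}(\mathcal S)$ has a frame with the following properties.*

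1. *At level $h(d)$, every $(N,D)$-point is feasible.*
2. *Suppose that the family is tight, and fix a valuation $\tau$ and $\varepsilon>0$. At level $h(d+1)$, every $(N,D)$-point has an $\varepsilon D$-stream.*

Both properties survive if we shrink the group of the frame to the group generated by $\operatorname{exc}(\mathcal S)$. We always do so when applying the theorem.

*Proof of Theorem 5(1).* Let $X$ be given as in Definition 4. Finite unions preserve the claim, so we may assume $S=b+\mathbb Np_1+\dots+\mathbb Np_k$. Add $k$ rules without effect that can be used arbitrarily often, and let their counts be the coefficients of $p_1,\dots,p_k$. The condition $\psi(\rho)\in S$ then becomes a system of linear equations on $\psi(\rho)$.

By the wqo, the runs that satisfy these equations form finitely many families. Consider one family $(\sigma,\mathcal S)$, with its frame $(\Lambda,F)$ from Theorem 15. All of $\psi(\sigma)+\Lambda$ satisfies the equations. Put $b'=\Phi(\psi(\sigma))$. By Lemma 13, $\Phi(\operatorname{exc}(\mathcal S))$ has a frame such that, at level $h=h(d)$, all its points lie in $X-b'$. The cell with this frame and base $b'$ contains $\Phi(\psi(\mathcal S))$.

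Let $z$ be in the group of this frame, with all forms at least $D=C(1+\|z\|)^{h/(h+1)}$. Put $N=\max(D,\|z\|)$. Then $z$ is an $(N,D)$-point and $D\ge C(N/D)^h$ for $C\geq1$. So $b'+z\in X$ when $C$ is large. ∎

The rest of this section proves Theorem 15 by induction on $d$. We fix a family and use the objects of Section 5. Section 6.2 reduces feasibility to finding walks with small dip. Section 6.3 analyses leaks, Section 6.4 constructs the walks, and Section 6.5 concludes.

Constants in $O(\cdot)$ may depend on the family and on $\tau$, but not on $\delta,\varepsilon,N,D$. The constant hidden in "at level $k$" may depend on $\delta$ and $\varepsilon$. We use $h(0)=0$, $h(1)=h(2)=1$, and
$$h(d-1)\le h(d+1)-1\le h(d)\quad(d\ge1),\qquad h(d+1)-1=h(d-2)+1\quad(d\ge2).\tag{1}$$

### 6.2 From Walks to Runs

Call a left edge of a gap *light* if $|J^L|=1$ and *heavy* if $|J^L|\ge2$, and likewise on the right. The families of light edges have dimension $d-1$, and those of heavy edges have dimension at most $d-2$. The induction hypothesis provides frames $(\Lambda_e,F_e)$ for them. For every other edge, $\mathcal S_e=\{\sigma_e\}$ by Lemma 9(3), and we take the frame $(\{0\},\emptyset)$. For $d=0$ all edges are of this last kind, so no hypothesis is used.

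Each gap $g$ gets a frame $(\Lambda_g,F_g)$. Its group consists of all $(n,q)$ where $n$ is an integer circulation and $q_e\in\Lambda_e$. Its forms are the coordinates $n_e$ and the forms $\ell(q_e)$ with $\ell\in F_e$. On $\Lambda_g$, the vector $\Delta(n,q)$ is supported in $J$. Indeed, outside $J$ each edge has the effect prescribed by its states, and the generators of $\Lambda_e$ have effect zero.

The *profile* of a decomposition is the tuple $z=(x_g,y_g,n_g,q_g)_g$. Its entry for $g=(i,\kappa)$ is the sum of the offsets and vectors of the $\kappa$-contexts of all its blocks of type $i$. Let $Z$ be the set of profiles. The *global frame* has as its group $\Lambda$ the integer tuples such that:

- the gluing equations hold for each type;
- $(n_g,q_g)\in\Lambda_g$ and $y_g-x_g=\Delta(n_g,q_g)$ for each gap;
- every coordinate of $x_g$ or $y_g$ that vanishes on all of $Z$ is zero.

Its forms are those of all $F_g$, together with the remaining coordinates of the $x_g$ and $y_g$. This is a frame of $Z$, because every member of every $\mathcal S_e$ contributes to some profile.

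For $z\in\Lambda$, obtain $\operatorname{exc}(z)$ from $\sum_gw(n_g,q_g)$ by counting each rule $\epsilon_j$ as $\psi(\sigma_j)$. This map is linear. In a decomposition of $\rho$, the blocks of type $j\ge1$ correspond bijectively to the leaves $\epsilon_j$. Its profile therefore satisfies $\operatorname{exc}(z)=\operatorname{exc}(\rho)$, and $\operatorname{exc}(Z)=\operatorname{exc}(\mathcal S)$. By Lemma 13, it suffices to prove both parts of Theorem 15 for $\operatorname{exc}(z)$, where $z$ is a point of the global frame.

Fix a sum $z^*$ of profiles with the following properties.

- All forms are positive at $z^*$.
- Each gap has a context $c_g+x_g^*\to c_g+p_g\to c_g+y_g^*$ with Parikh vector $w(n_g^*,q_g^*)$, where $p_g$ has support exactly $J$. We call it the *pump* of $g$.
- The pump of $g$ contains every rule $\epsilon_j$ that occurs in $\Gamma_g$.

Each requirement is met by some sum of profiles, and remains true when further profiles are added. So $z^*$ exists.

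**Lemma 16.** *Let $z\in\Lambda$ with all $x_g,y_g\ge0$, and let $r\ge1$ be an integer. Suppose that every $(n_g,q_g)$ is the vector of a walk with dip at most $r-K$. Then $\operatorname{exc}(z+rz^*)$ is feasible. In the witnessing run, the runs carried by the walks appear as disjoint subtrees, with each leaf $\epsilon_j$ replaced by $\sigma_j$.*

*Proof.* In each gap, take $r$ copies of the first half of the pump, then the walk, then $r$ copies of the second half. By Lemma 10(2) this is a context
$$c_g+x_g+rx_g^*\ \to\ c_g+x_g+rp_g\ \to\ c_g+y_g+rp_g\ \to\ c_g+y_g+ry_g^*.$$
By the gluing equations, inserting these contexts into $\sigma_i$ gives a run $\sigma_i'$ of $G'$ with root label $(a_i,A_i,b_i)$.

Draw an arrow $i\to j$ if $\epsilon_j$ occurs in some $\Gamma_{(i,\kappa)}$. Every type occurs in a decomposition and is thus reachable from 0. Choose a spanning tree rooted at 0. For each of its arrows $i\to j$, replace one leaf $\epsilon_j$ inside a pump of $\sigma'_i$ by $\sigma'_j$. Replace all other leaves $\epsilon_j$ by $\sigma_j$. These replacements are valid by monotonicity.

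The result is a run of the original GVAS with the root label of $\sigma$. It contains each constructed context once, one copy of $\sigma_0$, and one copy of $\sigma_j$ for each leaf $\epsilon_j$. Hence its excess is $\operatorname{exc}(z+rz^*)$. ∎

### 6.3 Leaks

**Lemma 17.** *The family of every edge is tight.*

*Proof.* Suppose that the family of a left edge $e$ of $g$ leaks, with witnesses $v,\eta^+,\eta^-$. Here $v$ is a non-zero vector on the counters outside $J^L$. Write
$$\operatorname{exc}(\eta^+)+\operatorname{exc}(\eta^-)=\sum_{l=1}^k\operatorname{exc}(\eta_l),\qquad\eta_l\in\mathcal S_e,$$
with excesses taken over $\sigma_e$. Padding with $\sigma_e$, we may assume $k\ge2$. Choose $\gamma_l\in\Gamma_g$, with triple $(x_l,y_l,w_l)$, in which $e$ carries $\eta_l$.

Replace $\eta_1$ by $\eta^+$, replace $\eta_2$ by $\eta^-$, and replace the other $\eta_l$ by $\sigma_e$. This preserves the total Parikh vector on each side. Concatenate the modified contexts. The counters outside $J$ behave correctly: the surplus $v$ produced by $\eta^+$ is carried along until $\eta^-$ consumes it. For large $r$ we therefore obtain a context
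$$c_g+rp_g+\textstyle\sum_l x_l\ \to\ c_g+p\ \to\ c_g+rp_g+\sum_l y_l,$$
where $c_g+p$ is reached after the first modified context. The vector $p$ is non-negative and equals $(v,0)$ outside $J$. Surrounding this context with $r$ copies of the two halves of the pump shows that $p$ is an intraproduction. This contradicts the maximality of $J$.

For a right edge, exchange the roles of $\eta^+$ and $\eta^-$. ∎

**Lemma 18.** *Suppose that $(\sigma,\mathcal S)$ is tight. Then no $(n,q)\in\Lambda_g$ has $\Delta(n,q)=(v_1,-v_2)$ with $v_1,v_2\in\mathbb N^d$ and $v_1+v_2\neq0$.*

*Proof.* Suppose that $(n,q)$ is such a vector. As $k$ grows, the vectors $k(n_g^*,q_g^*)\pm(n,q)$ are $(N,D)$-points with $D\to\infty$ and $N/D$ bounded. By the induction hypothesis and Lemma 10(1), for large $k$ they are the vectors of walks $V^+$ and $V^-$.

Since $kz^*$ is a sum of profiles, it comes with walks in all gaps. Carry out the construction of Lemma 16 for $kz^*$ and a large $r$, but use $V^+$ or $V^-$ in the gap $g$. This gives two derivation trees $\eta^+$ and $\eta^-$.

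Let $(a,A,b)$ be the root label of $\sigma$. The left word of $V^+$ produces $v_1$ more than $kz^*$ prescribes, and its right word produces $v_2$ more. If we discarded these tokens at the ends of the two words, then the word of $\eta^+$ would lead from $a$ to $b$. Keeping them, it leads from $a$ to $b+v_1+v_2$.

Likewise the word of $\eta^-$ leads from $a$ to $b$ if we supply $v_1$ and $v_2$ before the two words of $V^-$. So it leads from $a+v_1+v_2$ to $b$. Finally,
$$\operatorname{exc}(\eta^+)+\operatorname{exc}(\eta^-)=2(k+r)\operatorname{exc}(z^*)$$
is a sum of excesses of members of $\mathcal S$. Hence the family leaks, a contradiction. ∎

Write $q^\circ$ and $z^\circ$ for the result of setting $q_e=0$ for all light edges $e$.

**Corollary 19.** *If $(\sigma,\mathcal S)$ is tight, then $\Delta(0,q_e)=0$ for every light edge $e$ and every $q_e\in\Lambda_e$. In particular, $z\in\Lambda$ implies $z^\circ\in\Lambda$.*

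*Proof.* The vector $\Delta(0,q_e)$ has at most one non-zero coordinate. If it had one, then $q_e$ or $-q_e$ would contradict Lemma 18. ∎

### 6.4 Walks with Small Dip

Fix a gap $g$ and $\varepsilon>0$. In this subsection $(n,q)$ denotes an $(N,D)$-point of $(\Lambda_g,F_g)$.

**Lemma 20.** *At level $h(d)$, the vector $(n,q^\circ)$ belongs to a walk with dip at most $\varepsilon D$. If $(\sigma,\mathcal S)$ is tight, then this holds already at level $h(d+1)-1$.*

*Proof.* Put $k=h(d-2)$ if $d\ge2$, and $k=0$ otherwise. Heavy edges exist only for $d\ge2$. By the induction hypothesis and Lemma 10(1), at level $k$ the vector $(n,q^\circ)$ belongs to some walk. Apply Lemma 12 to this statement. At level $k+1$ we get $M\le\delta D$ walks of size $O(\delta D)$, whose vectors differ by $O(1)$ and sum to $(n,q^\circ)$. By Lemma 3(2), their concatenation has dip $O(\delta D)$, which is at most $\varepsilon D$ for small $\delta$. By (1), this proves both claims for $d\ge2$, and the first claim for $d=1$.

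Every family of dimension 0 is tight. It thus remains to treat tight families with $d\le1$, at level 0. Here $q^\circ=0$. By Lemma 18, applied to a simple cycle and to its negative, every simple cycle has $\Delta\ge0$ or $\Delta\le0$.

Fix a walk $V$ that visits all states. For large $D$, the circulation $n$ is the sum of two copies of $V$ and of simple cycles. Insert the cycles with $\Delta\ge0$ into the first copy and the others into the second. During the first copy, each coordinate stays above its initial value minus $O(1)$. During the second, it stays above its final value minus $O(1)$. So the dip is $O(1)$, which is at most $\varepsilon D$ for large $D$. ∎

**Lemma 21.** *At level $h(d)$, the vector $(n,q)$ belongs to a walk with dip at most $\varepsilon D$.*

*Proof.* Let $e$ be a light edge, and let $t$ be the unique coordinate of $J$ on its side. The family of $e$ has dimension $d-1$, and it is tight by Lemma 17. Apply part 2 of the induction hypothesis, with the effect on the counter $t$ as valuation. At level $h(d)$ it gives a $\delta D$-stream for $q_e$.

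Fix a walk through $e$ and repeat it once for each run of the stream. In each repetition, let one traversal of $e$ carry one of these runs, so that they occur from left to right in the order of the stream. Call the resulting walk $V_e$. It has $O(\delta D)$ steps. By Lemma 3(1), its dip in the coordinate $t$ is $O(\delta D)$. Its word on the opposite side has length $O(\delta D)$.

Let $n'$ be $n$ minus the edge counts of all $V_e$. For small $\delta$, $(n',q)$ is an $(N,D/2)$-point. By Lemma 20, $(n',q^\circ)$ belongs to a walk $V$ with dip at most $\delta D$. Now concatenate, from top to bottom, the walks $V_e$ whose $\Delta$ is non-negative in their own coordinate $t$, then $V$, and then the remaining $V_e$. The result has vector $(n,q)$.

Consider a coordinate in $J$. The walks $V_e$ whose edge lies on the opposite side contribute only $O(\delta D)$ letters to its word. Without these letters, Lemma 3(3) applies and bounds the dip by $O(\delta D)$. By Lemma 3(1) the same bound holds with them. It remains to choose $\delta$ small. ∎

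### 6.5 Proof of Theorem 15

**Part 1.** Let $z$ be an $(N,D)$-point of the global frame, at level $h(d)$. Put $r=\lceil\delta D\rceil$. For small $\delta$, the vector $z-rz^*$ is a $(2N,D/2)$-point. In particular its offsets are non-negative. Lemma 21 provides walks for it with dip at most $r-K$. By Lemma 16, $\operatorname{exc}(z)$ is feasible.

**Part 2.** Let the family be tight. We realize the excess of each light edge in one run, and spread everything else evenly over many runs.

After rescaling the parameters, let $z$ be an $(N/2,2D)$-point at level $h(d+1)$. Let $E$ be the set of light edges of all gaps. For $e\in E$, fix a decomposition in which $e$ carries $\sigma_e$, and let $z^e$ be its profile. For a small $\delta>0$ put
$$M=\Big\lceil\frac{N}{\delta D}\Big\rceil,\qquad r_0=\Big\lceil\frac{\delta D}{2M}\Big\rceil,\qquad r_1=\lceil K_1\delta D\rceil,$$
where the constant $K_1$ is chosen below, independently of $\delta$. Since $h(d+1)\geq 1$, we may assume $M\le\delta D$. Then $Mr_0\le2\delta D$. So for small $\delta$ the vector
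$$z'=z-(Mr_0+|E|\,r_1)\,z^*-M\sum_{e\in E}z^e$$
is an $(N,D)$-point.

Split $z'=z_1+\dots+z_M$ by Lemma 12. We may assume for the pieces anything that holds at level $h(d+1)-1$. By Lemma 20, and by (1) and the induction hypothesis, this includes the following two facts.

- (a) In every gap, the vector given by $z_j^\circ$ belongs to a walk with dip at most $r_0-K$.
- (b) For $e\in E$, the entry $q_{e,j}$ of $z_j$ is the excess of a reduced run $\eta_{e,j}$ with the root label of $\sigma_e$.

*Everything except the light excess.* By Corollary 19, $z_j^\circ\in\Lambda$. By (a) and Lemma 16, there is a run with excess $\operatorname{exc}(z_j^\circ+r_0z^*)$. These $M$ runs have size $O(\delta D)$, and their Parikh vectors differ by $O(1)$. By Lemma 3(2), their concatenated word has dip $O(\delta D)$ with respect to $\tau$.

*The light excess.* Let $e\in E$. In every gap, concatenate $M$ copies of the walks of the decomposition with profile $z^e$. In the $j$-th copy, replace one occurrence of $\sigma_e$ by $\eta_{e,j}$. The resulting walks belong to the tuple $Mz^e+\sum_jq_{e,j}$, where the sum is added to the entry $q_e$. By Corollary 19 this tuple lies in $\Lambda$, and each $\eta_{e,j}$ has the same effect as $\sigma_e$ on the deleted counter.

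Each $\eta_{e,j}$ has size $O(\delta D)$, and the walks have $O(M)$ other leaves. So their dip is $O(\delta D)$. The constant does not depend on $K_1$, because we only used $\|z_j\|\le2\delta D$ and $M\le\delta D$. Choose $K_1$ so that this dip is at most $r_1-K$. Lemma 16 now gives one run with excess
$$\operatorname{exc}\Big(Mz^e+\sum_jq_{e,j}+r_1z^*\Big).$$
Its word consists of $M$ factors coming from the $\eta_{e,j}$ and of $O(\delta D)$ other letters. The factors have length $O(\delta D)$, and their Parikh vectors differ by $O(1)$. By Lemma 3(1) and (2), this word too has dip $O(\delta D)$ with respect to $\tau$.

*The stream.* The excesses of all $M+|E|$ runs sum to $\operatorname{exc}(z)$. Treat the first $M$ runs as one group and each other run as a group of its own. List the groups with non-negative value under $\tau$ first. By Lemma 3(3) we obtain an $O(\delta D)$-stream, which is an $\varepsilon D$-stream for small $\delta$. This completes the proof of Theorem 15, and hence of Theorem 5. ∎

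## 7 Conclusion

Parikh's theorem survives the addition of $d$ non-negative counters, up to a boundary layer whose optimal exponent is $h/(h+1)$ with $h=\lfloor(2d+1)/3\rfloor$. The number $h$ counts nested levels of batches. A level needs at least one counter, and two consecutive levels need three.

We leave three questions open. The first is to compute the cells and the constant $C$, for which the decomposition of [6] is a natural starting point. The second is to compute the best exponent of a given system. The third is to find the optimal exponent for reachability relations in dimension $d$ when no letters may be counted. Our upper bound applies to them, but our examples then need two additional counters.

## A Proofs of the Geometric Lemmas

*Proof of Lemma 2.* For 1, let $S$ be the union of the cells. A cell whose group has rank 0 has no forms, so it lies in $X$. A cell whose group has rank $k\ge1$ has $\Theta(N^k)$ points of norm at most $N$, because its cone has non-empty interior in the span of the group. If such a point is not in $X$, then some form takes one of $O(N^\beta)$ values on it. Every form is non-zero on the group, so each value is taken by $O(N^{k-1})$ of the points. Summing over the cells gives the claim.

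For 2, suppose that $f_X$ is not $O(n)$. Then one cell contains points $(x,y)\in X$ with $y/(1+x)\to\infty$. If its group has rank 1, then the cell lies on a vertical line and $X$ contains infinitely many points of it. So $f_X$ is eventually infinite.

Otherwise the group has rank 2, and the cone of the cell contains $(0,1)$. Points far along an interior direction belong to $X\subseteq\mathbb N^2$, so the cone lies in the non-negative quadrant. Every form $sx+ty$ therefore has $t>0$, or else $t=0$ and $s>0$. Take a point of $b+\Lambda$ within distance $O(1)$ of $(n/2,\ \varepsilon n^{1/\beta})$. For large $n$, the threshold of Definition 1 at this point is at most $2C\varepsilon^\beta n$. Forms with $t>0$ exceed it because they grow like $n^{1/\beta}$. Forms with $t=0$ exceed it if $\varepsilon$ is small enough. So the point lies in $X$, and $f_X(n)=\Omega(n^{1/\beta})$. ∎

*Proof of Lemma 13.* The claim is preserved under composition of maps. The map $\varphi$ is the composition of $z\mapsto(\varphi(z),z)$ with deletions of coordinates. For the first map we keep the forms. It remains to treat $(y,t)\mapsto y$ with $t\in\mathbb Z$. The new group is the image of $\Lambda$.

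If $\Lambda$ contains no vector $(0,m)$ with $m\ne0$, then on $\Lambda$ the coordinate $t$ is a linear function of $y$. Substituting this function into the forms gives the required frame.

Otherwise the non-empty fibres of $\Lambda$ are arithmetic progressions with a common step $m>0$. Rescaling the forms by positive rationals only affects $K'$. So we may assume that each form has one of the shapes $\ell(y)$, $\;t-a(y)$ or $b(y)-t$. The new forms are all $\ell$ and all differences $b-a$. Each is an old form or a sum of two, so they give a frame of the image of $Z$.

Let $y$ be an $(N,K'D)$-point with $K'\ge m+2$. The conditions $a(y)+D\le t\le b(y)-D$, for all $a$ and $b$, define a possibly unbounded interval of length at least $m$. It therefore contains a value $t$ with $(y,t)\in\Lambda$. Its finite endpoints are $O(N)$, so we can choose $|t|=O(N)$. For large $K'$, the vector $(y,t)$ is a $(K'N,D)$-point. ∎
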